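# On the Price of Decoding at the Relays for Random Linear Streaming Codes in Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what it costs to let the relays of a line network decode a Random Linear Streaming Code (RLSC). The field is large, the encoder memory is unlimited, and every hop has i.i.d. packet erasures of positive probability and a capacity above the source rate $K$. In the model of Huang et al., relays only recode. We let a chosen set of relays decode instead, and pass each decoded message to their encoder immediately. Firstly, we characterize the error event for every such choice. Secondly, when the hops between consecutive decoders are identical, we obtain the exact error exponent from a scalar recursion. Thirdly, consider identical hops of capacity $C$ and $M$ decoders with bounded spacing. We prove that the deadline needed for any fixed error probability in $(0,1)$ is
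$$\Big(\frac{C}{C-K}\Big)^{M+o(M)}.$$
The delay is therefore exponential in the number of decoding relays, however rare the erasures are. With recoding alone it is at most linear in the number of hops. The lower bound uses a Ramsey-type theorem on sliding window processes.

**Index Terms.** Random linear streaming codes, multi-hop relay networks, decode-and-forward, error exponent.

## I. Introduction

Interactive traffic has to be recovered within a deadline, and it usually crosses several lossy links. A relay on such a path can mix the coded symbols it has received and send them on, or it can decode and start a fresh code. We study how this choice affects the latency of RLSCs.

### A. Point-to-point RLSCs for Stochastic Channel

The *information debt* of Martinian [2] counts the equations that a receiver still lacks. Su et al. [3] used it to compute the error probability of large-field-size RLSCs, and the asymptotics for long deadlines were studied in [4]. With unlimited encoder memory, the receiver recovers nothing while the debt is positive. It recovers all pending messages together when the debt reaches zero.

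### B. Multi-hop Codes with Decoding Relays

Fong et al. [5] designed Decode-and-Forward (DF) streaming codes for two hops with adversarial erasures, and Domanovitz et al. [6] treated more hops. In [5], every symbol has a delay budget on each hop, and the budgets add up. Ogbe, Wang and Love [7] showed that conventional DF designs have a delay amplification factor that grows linearly with the number of hops. Linear growth is also the scale studied in work on information velocity [8], [9].

### C. Multi-hop RLSCs with Recoding Relays

Under random linear recoding, the ranks at successive nodes behave like queues in tandem; see [10] for the delay of a finite batch. Huang et al. [1], the work closest to ours, analyzed an unending stream sent through relays that never decode. They compared it numerically with [5], and suggested that its advantage arises because per-hop delays add up under DF.

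That comparison changes the code and the relay operation at the same time. We keep the code and ask: *what happens if the relays of [1] decode?* To our knowledge, this has not been analyzed. The answer is that the delays multiply.

### D. Challenges and Our Contributions

A decoding relay emits messages in bursts. The next node must resolve a burst together with everything that arrives behind it, so it emits a larger burst. An isolated burst grows by the classical busy-period factor $\lambda=C/(C-K)$.

Two difficulties arise in the steady state. (1) A burst grows at this rate only if the messages behind it arrive on time, and those messages are held up in bursts of their own. An evenly spaced train of equal bursts need not grow at all. (2) Extra delay upstream can shorten a decoding round downstream, so the usual monotone comparisons for queues fail.

Our contributions are as follows.

- First, we give the error event for any placement of decoding relays (Proposition 1).
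- Second, we determine the error exponent when the hops between consecutive decoders are identical (Theorem 1). If all hops are identical and $M$ nodes decode, it is asymptotic to a positive constant times $\lambda^{-M}$.
- Third, for identical hops and bounded spacing between decoders, we prove that the error probability at deadline $\mu^M$ tends to one if $\mu<\lambda$ and to zero if $\mu>\lambda$ (Theorem 2). This is our main result.

These results concern relays that re-encode immediately. They are not a converse for all DF schemes; see Section VI.

Section II gives the model. Sections III and IV treat the error event and the exponent, and Section V treats long networks. Section VI contains numerical values and Section VII concludes.

*Notations:* We write $\mathbf s(1:t)$ for the first $t$ messages. A process evaluated at a real time $y$ means its value at $\lfloor y\rfloor$. We omit the time argument of a stationary process when only its law matters.

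## II. System Model and Definitions

The network has nodes $r_0,\dots,r_L$, and hop $l$ joins $r_l$ to $r_{l+1}$. In timeslot $t\ge1$, a message $\mathbf s(t)\in\mathbb F^K$ arrives at $r_0$. As in [1], hops $0,\dots,L-1$ are then used in this order within the same timeslot.

**Erasure Channels:** Hop $l$ carries one packet of $N_l$ symbols per timeslot. The erasure indicators $e_l(t)$ are independent, and $\Pr(e_l(t)=0)=q_l$. We assume $0<q_l<1$ and $K<N_lq_l$. For real $u\le v$, let
$$S_l(u,v]=\sum_{u<t\le v}N_l\,(1-e_l(t)).$$

**Encoders:** Node $r_l$ sends $N_l$ linear combinations of its entire encoder input. The coefficients are independent, uniform on $\mathbb F\setminus\{0\}$, and known to the receivers.

- The input of the source is $\mathbf s(1:t)$.
- The input of a *recoding relay* is everything it has received.
- The input of a *decoding relay* is the longest prefix $\mathbf s(1:a)$ that it can currently recover.

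**Segments:** Let $0=d_0<d_1<\dots<d_M=L$, where $r_{d_1},\dots,r_{d_M}$ are the decoding relays and the destination. Segment $j$ consists of hops $d_j,\dots,d_{j+1}-1$. From Section IV on, we assume that hops in the same segment have the same $(N_l,q_l)$. The scheme of [1] is the case $M=1$.

**Error Probability:** Following [1], $\mathbf s(t)$ is $\Delta$-decodable if $r_L$ can recover it by timeslot $t+\Delta$, and
$$p_e(\Delta)=\lim_{T\to\infty}\lim_{|\mathbb F|\to\infty}\frac1T\sum_{t=1}^T\Pr\big(\mathbf s(t)\text{ is not }\Delta\text{-decodable}\big).$$

**Example 1.** Let $K=1$ and $N_l=2$. Suppose that hop $0$ erases timeslots $1$ and $2$, and nothing else is erased. With recoding, the destination recovers $\mathbf s(1)$ in timeslot $4$, for every $L$.

Now let all relays decode, and let $T_l$ be the timeslot in which $r_l$ recovers $\mathbf s(1)$. Then $T_1=4$. At a time $t\ge T_l$, node $r_{l+1}$ has received $2(t-T_l+1)$ equations in $t$ unknowns. Hence $T_{l+1}=2T_l-2$, and $T_L=2^L+2$.

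## III. Characterization of the Error Event

We attach an information debt to every hop. The erasures are extended to all integer times, so that the network can be started at any time.

**Definition 1.** The system started at time $s$ has $a_l(s)=s$ and $A_l(s)=W_l(s)=Ks$. For $t>s$, set $a_0(t)=t$, $A_0(t)=Kt$, and
$$W_{l+1}(t)=\min\{A_l(t),\,W_{l+1}(t-1)+N_l(1-e_l(t))\}.\tag{1}$$
The debt of hop $l$ is $I_l(t)=A_l(t)-W_{l+1}(t)$. Further,
$$a_{l+1}(t)=\begin{cases}a_l(t),&I_l(t)=0,\\ a_{l+1}(t-1),&I_l(t)>0,\end{cases}\qquad
A_{l+1}(t)=\begin{cases}Ka_{l+1}(t),&r_{l+1}\text{ decodes},\\ W_{l+1}(t),&r_{l+1}\text{ recodes}.\end{cases}\tag{2}$$
The *lag* of the $j$-th decoder is $D_j(t)=t-a_{d_j}(t)$. When necessary, a superscript $(s)$ shows the starting time.

**Proposition 1.** Fix a finite horizon and an erasure pattern, and take $s=0$. With probability $1-O(1/|\mathbb F|)$, the following hold up to the horizon: $W_l(t)$ is the rank received by $r_l$, $A_l(t)$ is the rank of its encoder input, and the source symbols it can recover are exactly those of $\mathbf s(1:a_l(t))$. In particular, $\mathbf s(t)$ is $\Delta$-decodable if and only if $D_M^{(0)}(t+\Delta)\le\Delta$.

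The proof is in Appendix A. Equation (1) is the familiar queue of innovative symbols [10]. Equation (2) says that a node learns new messages only when it catches up with its predecessor.

**Remark 1.** For $M=1$, Definition 1 differs from the recursion in [1], which counts every received symbol as a new equation. Take $K=1$ and $N_0=N_1=2$. During timeslots $1$ to $4$, let hop $0$ deliver only in timeslot $3$, and hop $1$ only in timeslots $3$ and $4$. The debt of [1] is zero in timeslot $4$, but the destination has rank two in three unknowns. The minimum in (1) accounts for this limit on the rank.

Induction on $l$ shows that $a_l,A_l,W_l$ are nondecreasing in $t$, and that
$$a_{l+1}\le a_l,\qquad Ka_{l+1}\le A_{l+1}\le W_{l+1}\le A_l\le Kt.\tag{3}$$
Thus $D_j(t)\le D_{j+1}(t)$ and $D_j(t+1)\le D_j(t)+1$. For an integer $v$ and a real $y\ge v$, (1) and (3) give
$$Ka_{d_{j+1}}(y)\le W_{d_j+1}(y)\le Ka_{d_j}(v)+N_{d_j}(y-v).\tag{4}$$

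The next three lemmas hold for every erasure pattern. The first says that the history before time $s$ stops mattering to a node once it has recovered $\mathbf s(s)$.

**Lemma 1 (Restart).** Let unmarked quantities belong to a system started before time $s$. For $t\ge s$, we have $a_l\le a_l^{(s)}$, $A_l\le A_l^{(s)}$ and $W_l\le W_l^{(s)}$. If $a_l(t)\ge s$, then $a_l(t)=a_l^{(s)}(t)$ and $A_l(t)=A_l^{(s)}(t)$.

The proof is in Appendix A.

**Lemma 2 (Backtracking).** Let $u_L=t$, and let $u_l$ be the last time at or before $u_{l+1}$ at which $I_l=0$. Then $a_l(u_l)=u_0$ for all $l$, so $D_M(t)=t-u_0$. For each segment $j$,
$$\sum_{l=d_j}^{d_{j+1}-1}S_l(u_l,u_{l+1}]\le K\big[a_{d_j}(u_{d_{j+1}})-a_{d_j}(u_{d_j})\big]\le K(u_{d_{j+1}}-u_0).\tag{5}$$

*Proof:* The first claim follows from (2). Since $I_l>0$ on $(u_l,u_{l+1}]$, we have $W_{l+1}(u_{l+1})=A_l(u_l)+S_l(u_l,u_{l+1}]$. At recoding relays $A_l=W_l$, so the sum in (5) telescopes to $W_{d_{j+1}}(u_{d_{j+1}})-Ka_{d_j}(u_{d_j})$. By (3), $W_{d_{j+1}}\le A_{d_j}=Ka_{d_j}$ and $a_{d_j}(u)\le u$. ∎

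**Lemma 3 (Blocking).** Consider a system started before time $0$. Let $l=d_j$ with $j<M$, and suppose that $W_{l+1}(v)<-\beta$ for some $v,\beta\ge0$. If $y\ge0$ and
$$S_l(v,t]\le\beta+K\big(t-D_j^{(0)}(t)\big)\quad\text{for all integers }t\in(v,y],$$
then $a_{d_{j+1}}(y)<0$, or equivalently $D_{j+1}(y)>y$.

*Proof:* Otherwise there is a first timeslot $t\le y$ with $a_{l+1}(t)\ge0$. By (3), $t>v$. By (2), $I_l(t)=0$ and $a_l(t)\ge0$. Lemma 1 gives $W_{l+1}(t)=Ka_l(t)=K(t-D_j^{(0)}(t))$. This contradicts $W_{l+1}(t)<-\beta+S_l(v,t]$. ∎

By (3), the assumption on $W_{l+1}(v)$ holds with $\beta=0$ whenever $D_j(v)>v$.

## IV. Characterization of the Error Exponent

For segment $j$, define
$$\Gamma_j(\alpha)=-\ln\big(1-q_{d_j}+q_{d_j}e^{-\alpha N_{d_j}}\big).$$
This function is increasing and strictly concave, with $\Gamma_j'(0)>K$ and $\Gamma_j'(\infty)=0$. Let $\alpha_j^*$ solve $\Gamma_j'(\alpha)=K$. Define
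$$E_0=\infty,\qquad E_{j+1}=\max_{\alpha\ge0}\big\{\min\big(E_j,\Gamma_j(\alpha)\big)-K\alpha\big\}.\tag{6}$$
The maximizer $\alpha_j$ equals $\alpha_j^*$ if $\Gamma_j(\alpha_j^*)\le E_j$. Otherwise it equals $\Gamma_j^{-1}(E_j)<\alpha_j^*$. In both cases,
$$0<E_{j+1}=\Gamma_j(\alpha_j)-K\alpha_j\le E_j-K\alpha_j.\tag{7}$$

**Lemma 4.** For all $s\le t$ and $n\ge0$,
$$\Pr\big(D_M^{(s)}(t)=n\big)\le\binom{n+L-1}{L-1}e^{-E_Mn}.$$

*Proof:* In Lemma 2, fix values $w_l=u_{l+1}-u_l\ge0$ with sum $n$. The times $u_l$ are then deterministic. Multiply the outer inequality of (5) by $\alpha_j$, sum over $j$, and apply the Chernoff bound. The probability that (5) holds for all $j$ is at most
$$\exp\Big(-\sum_{j=0}^{M-1}\ \sum_{l=d_j}^{d_{j+1}-1}w_l\Big[\Gamma_j(\alpha_j)-K\sum_{i=j}^{M-1}\alpha_i\Big]\Big).$$
By (7), each bracket is at least $E_M$. Now sum over the choices of $(w_l)$. ∎

Let $s\to-\infty$. By Lemma 1, the integers $a_l^{(s)}(t)$, $A_l^{(s)}(t)$ and $W_l^{(s)}(t)$ can only decrease. By (3) and Lemma 4, they are almost surely bounded below, so they are eventually constant.

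From now on, unmarked quantities denote these limits. They are stationary, depend only on present and past erasures, and satisfy (1)–(4) and Lemmas 1–4. Proposition 1 gives
$$p_e(\Delta)=\Pr(D_M>\Delta),\tag{8}$$
which we also use for real $\Delta$. Summing Lemma 4 gives
$$\mathbb E\{e^{E_MD_M/2}\}\le(1-e^{-E_M/2})^{-L}\le(1+2/E_M)^L.\tag{9}$$

**Theorem 1.** Suppose that $0<q_l<1$ and $K<N_lq_l$ for all $l$, and that hops in the same segment are identical. Then
$$\lim_{\Delta\to\infty}-\frac1\Delta\ln p_e(\Delta)=E_M.$$

The proof is completed in Appendix B. The value $E_1$ is the point-to-point exponent. A decoding relay clips the function $\Gamma_j$ of the next segment at the exponent accumulated so far. That segment keeps its own exponent exactly when $E_j\ge\Gamma_j(\alpha_j^*)$.

**Corollary 1.** Let all hops have the same $(N,q)$, and put $C=Nq$ and $\lambda=C/(C-K)$. Then $\lambda^ME_M$ decreases to a positive limit. Moreover, for some $c=c(K,N,q)$,
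$$\mathbb E\{D_M\}\le c\,LM\lambda^M.\tag{10}$$

*Proof:* Since $E_1<\Gamma(\alpha^*)$, we have $E_{j+1}=E_j-K\Gamma^{-1}(E_j)$ for $j\ge1$. On $[0,E_1]$, $E/C\le\Gamma^{-1}(E)\le E/C+O(E^2)$. The ratios $\lambda E_{j+1}/E_j$ therefore lie in $(0,1]$ and equal $1-O(\lambda^{-j})$. Their product converges to a positive number. Jensen's inequality and (9) give (10). ∎

With recoding alone, $M=1$, so a deadline $O(L)$ suffices for any fixed error probability.

## V. Error Probability in Long Networks

Theorem 1 describes very rare delays in a fixed network. We now show that the factor $\lambda$ also governs the delay of a typical message.

Fix $K,N,q,m$ with $0<q<1$ and $K<C=Nq$. Call a network *admissible* if every hop has parameters $(N,q)$ and every segment has at most $m$ hops. Constants below may depend on $K,N,q,m$, but not on the network. Cutting an admissible network at $r_{d_j}$ gives an admissible network, so statements about $D_M$ also apply to $D_j$.

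**Theorem 2.** Let $\lambda=C/(C-K)$. Along every sequence of admissible networks with $M\to\infty$,
$$p_e(\mu^M)\longrightarrow\begin{cases}1,&1<\mu<\lambda,\\0,&\mu>\lambda.\end{cases}$$
Hence, for each fixed $\epsilon\in(0,1)$, the least deadline with $p_e\le\epsilon$ is $\lambda^{M+o(M)}$.

**Remark 2.** Without erasures the delay is zero. For every $q<1$ in the theorem, however, $\lambda>N/(N-K)$. At coding rate $2/3$, for instance, the base exceeds $3$ no matter how reliable the links are.

We first record two estimates. The lag rises by at most one per timeslot. A union bound over a grid of spacing $\lceil h\rceil$ therefore gives, for $h,z>0$,
$$\Pr\Big(\max_{0\le t\le z}D_j(t)\ge2h\Big)\le(z/h+1)\Pr(D_j\ge h).\tag{11}$$
By Lemma 1, the same bound holds with $D_j^{(0)}$ on the left. Next, let
$$\Omega_l(z)=\sup_{0\le u\le v\le z}\big|S_l(u,v]-C(v-u)\big|.$$
Doob's $L^2$ inequality gives
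$$\Pr(\Omega_l(z)>h)\le8N^2(z+1)/h^2.\tag{12}$$

The following lemma says that a lag present at time $0$ is amplified if the restarted network stays quiet. Put $\gamma=K/(2N)$.

**Lemma 5 (Amplification).** Let $n\ge1$, $j+n\le M$, $x>0$ and $\varepsilon_i\in(0,1)$. Set $y_1=\gamma x$ and $y_{i+1}=(1-\varepsilon_i)\lambda y_i$. Suppose that $D_j(0)\ge x$ and that, for $1\le i<n$,
$$\max_{0\le t\le\lambda y_i}D_{j+i}^{(0)}(t)\le\frac{\varepsilon_iy_i}2,\qquad \Omega_{d_{j+i}}(\lambda y_i)\le\frac{\varepsilon_iy_i}2.\tag{13}$$
Then $D_{j+n}(y_n)>y_n$.

*Proof:* By (4), $Ka_{d_{j+1}}(y_1)\le-Kx+Ny_1<0$, which is the claim for $n=1$. Suppose that $D_{j+i}(y_i)>y_i$. For $t\in(y_i,y_{i+1}]$,
$$Kt-C(t-y_i)=(C-K)(\lambda y_i-t)\ge C\varepsilon_iy_i\ge(K+1)\varepsilon_iy_i/2.$$
With (13), this gives $S_{d_{j+i}}(y_i,t]\le K(t-D_{j+i}^{(0)}(t))$. Apply Lemma 3 with $v=y_i$ and $\beta=0$. ∎

Condition (13) involves only erasures after time $0$. It is therefore *independent* of $D_j(0)$.

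We will also use a special case. Given $\nu\in(1,\lambda)$, put $\delta=(1-\nu/\lambda)\gamma/2<1$. Let $\mathcal Q(j,n,x)$ be the event that
$$\max_{0\le t\le\lambda\nu^nx}D_{j+n}^{(0)}(t)\le\delta x\qquad\text{and}\qquad\Omega_{d_{j+i}}(\lambda\nu^nx)\le\delta x\quad(1\le i<n).$$
Taking $\varepsilon_i=1-\nu/\lambda$ in Lemma 5 gives
$$\{D_j(0)\ge x\}\cap\mathcal Q(j,n,x)\subseteq\{D_{j+n}(y)>y\},\qquad y=\gamma\nu^{n-1}x.\tag{14}$$

We measure the size of a lag by
$$\|D_j\|=\max_{x>0}\,x\Pr(D_j\ge x).$$
For $j\ge1$, the maximum is attained at an integer $x\ge\|D_j\|$. The quantity $\|D_j\|$ is nondecreasing in $j$. If hop $0$ erased the last $n$ timeslots, then $D_j\ge n$. Together with (10), this gives
$$\Pr(D_j\ge n)\ge(1-q)^n,\qquad 1-q\le\|D_j\|\le\mathbb E\{D_j\}\le cj^2\lambda^j.\tag{15}$$

**Proposition 2.** For each $\mu\in(1,\lambda)$, there is $c_\mu>0$ such that $\|D_M\|\ge c_\mu\mu^M$ in every admissible network.

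The proof is in Appendix C. Its idea is as follows. If the lags grew more slowly than $\lambda^j$, an unusually large burst would outgrow all the others. Such bursts must then be very rare, so the lag is essentially a function of a bounded window of erasures. A Ramsey-type theorem forces long quiet periods in any such process. By Lemma 5, a quiet period turns an ordinary burst into an unusually large one, which is a contradiction.

**Proposition 3.** There is $p_0>0$ with the following property. For every $\mu\in(1,\lambda)$, all admissible networks with sufficiently large $M$ satisfy $\Pr(D_M\ge\mu^M)\ge p_0$.

The proof is in Appendix D. It remains to raise $p_0$ to one, which we do by using many time scales.

*Proof of Theorem 2:* The case $\mu>\lambda$ follows from (15) and Markov's inequality. Let $1<\mu<\lambda$. Fix an integer $R$ and numbers
$$\log_\lambda\mu<\phi_0<\theta_1<\phi_1<\dots<\theta_R<\phi_R<1.$$
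Put $z_i=\lceil\lambda^{\phi_iM}\rceil$ and $j_i=\lfloor\theta_iM\rfloor$. For $1\le i\le R$, let
$$\mathcal A_i=\big\{D_{j_i}^{(-z_i)}(-z_{i-1})\ge Nz_{i-1}\big\}.$$
This event depends only on the erasures in $(-z_i,-z_{i-1}]$, so the $\mathcal A_i$ are independent. By Lemma 1,
$$\mathcal A_i\supseteq\big\{Nz_{i-1}\le D_{j_i}(-z_{i-1})\le z_i-z_{i-1}\big\}.$$
Proposition 3, (15) and Markov's inequality give $\Pr(\mathcal A_i)\ge p_0-o(1)$.

On $\mathcal A_i$, Lemma 1 gives $a_{d_{j_i}}(-z_{i-1})\le-(N+1)z_{i-1}$. By (3) and (4),
$$Ka_L(0)\le-K(N+1)z_{i-1}+Nz_{i-1}\le-Kz_{i-1}.$$
Hence $D_M(0)\ge z_0>\mu^M$. It follows that $\liminf p_e(\mu^M)\ge1-(1-p_0)^R$, and $R$ is arbitrary. ∎

## VI. Numerical Results

We evaluate (6) for $K=1$, $N=3$ and $q=0.9$, a setting used in [1]. Here $\lambda=27/17\approx1.59$. All relays decode, so $M=L$. For very small error probabilities, $E_1/E_L$ is the factor by which the deadline exceeds that of a single hop.

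| $L$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $E_L$ | 0.934 | 0.560 | 0.344 | 0.214 | 0.134 | 0.084 | 0.053 | 0.033 |
| $E_1/E_L$ | 1 | 1.7 | 2.7 | 4.4 | 7.0 | 11.1 | 17.8 | 28.3 |

With recoding alone, Theorem 1 shows that this factor is $1$ for every $L$.

We can also compare with fixed delay budgets, as in the message-wise DF of [5]. Let $r_l$ pass $\mathbf s(t)$ to its encoder at time $t+l\lfloor\Delta/L\rfloor$, substituting zero if it has not been recovered. Every hop then sees a steady stream. By a union bound, the error probability is at most $L$ times the single-hop value at deadline $\lfloor\Delta/L\rfloor$. The factor is $L$, and by (9) a deadline $O(L\log L)$ suffices for a fixed error probability.

In this example, immediate re-encoding has the better exponent for two and three hops, and fixed budgets have the better exponent from four hops on. In long networks, holding decoded messages back reduces the delay exponentially.

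## VII. Conclusion

We studied large-field-size RLSCs with relays that decode and re-encode immediately. For segments of identical hops, the error exponent follows the recursion (6). For identical hops and bounded segments, the deadline needed for any fixed error probability is $(C/(C-K))^{M+o(M)}$. The choice in [1] not to decode at the relays thus separates linear from exponential latency. We have not determined whether the factor $e^{o(M)}$ can be replaced by a constant, or whether the lower bound in Theorem 2 holds for unbounded segments.

## Appendix A: Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1:* Identify each coded symbol with its coefficient vector in terms of the source symbols. Let $U_l(t)$ be the span of the encoder input of $r_l$, and let $V_{l+1}(t)\subseteq U_l(t)$ be the span received by $r_{l+1}$. Allowing zero coefficients changes probabilities by $O(1/|\mathbb F|)$. We may therefore take each transmitted symbol to be uniform in $U_l(t)$, given the past.

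Suppose that a uniform $v\in U$ is delivered to a node holding $V\subsetneq U$. The rank fails to increase with probability at most $1/|\mathbb F|$.

Suppose further that $\dim U-\dim V\ge2$, and let $\vec\delta\notin V$ be a unit vector. If $\vec\delta\in V+\langle v\rangle$, then $v\in V+\langle\vec\delta\rangle$. This space has smaller dimension than $U$, so that event also has probability at most $1/|\mathbb F|$.

Exclude these finitely many events. Then the ranks obey (1). Moreover, a new unit vector enters $V_{l+1}$ only in a timeslot that ends with $V_{l+1}(t)=U_l(t)$, that is, with $I_l(t)=0$. By induction on $l$, the unit vectors in $U_l(t)$ are exactly those of $\mathbf s(1:a_l(t))$. This proves (2). ∎

*Proof of Lemma 1:* We use induction on $l$, the case $l=0$ being clear. We have $W_{l+1}(s)\le Ks$ and $A_l\le A_l^{(s)}$, so (1) gives $W_{l+1}\le W_{l+1}^{(s)}$.

Let $\tau\ge s$ be the first time with $a_{l+1}(\tau)\ge s$. For $s\le t<\tau$, we have $a_{l+1}(t)<s\le a_{l+1}^{(s)}(t)$. If $\tau$ is finite, then $I_l(\tau)=0$ and $a_l(\tau)\ge s$. By induction, the two systems have the same $(a_l,A_l)$ from $\tau$ on. Also,
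$$W_{l+1}(\tau)\le W_{l+1}^{(s)}(\tau)\le A_l^{(s)}(\tau)=A_l(\tau)=W_{l+1}(\tau).$$
Both debts thus vanish at $\tau$. By (1) and (2), the systems have the same $(W_{l+1},a_{l+1},A_{l+1})$ from $\tau$ on. Finally, $A_{l+1}\le A_{l+1}^{(s)}$ follows from the inequalities for $a_{l+1}$ and $W_{l+1}$. ∎

## Appendix B: Proof of Theorem 1

Lemma 4 and (8) show that the exponent is at least $E_M$. For the other direction, we use a change of measure.

Let $k$ be the last index with $\alpha_k=\alpha_k^*$. It exists because $\alpha_0=\alpha_0^*$. For $k<j<M$, we have $\Gamma_j(\alpha_j)=E_j$ and $\zeta_j:=\Gamma_j'(\alpha_j)>K$. Define $1=x_{k+1}<\dots<x_M$ by
$$\zeta_j(x_{j+1}-x_j)=Kx_{j+1}.$$
Fix $\eta>0$ such that $K+\eta$ is less than every $\zeta_j$ and every $N_lq_l$. For large $n$, let $\widetilde P$ be the product law obtained by the following changes.

- Hop $d_k$ erases the $\lceil2\eta n\rceil+1$ timeslots ending at time $0$.
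- On $(0,n]$, hop $d_k$ delivers $K+\eta$ symbols per timeslot on average.
- For $k<j<M$, hop $d_j$ delivers $\zeta_j$ symbols per timeslot on average on $(x_jn,x_{j+1}n]$.

Changing the mean to $\Gamma_j'(\alpha)$ costs relative entropy $\Gamma_j(\alpha)-\alpha\Gamma_j'(\alpha)$ per timeslot. For $j>k$, (7) gives
$$(x_{j+1}-x_j)(E_j-\alpha_j\zeta_j)=x_{j+1}E_{j+1}-x_jE_j.$$
Hop $d_k$ costs $n(E_{k+1}+o_\eta(1))+O(1)$, where $o_\eta(1)\to0$ as $\eta\to0$. The sum telescopes, so the total relative entropy is
$$\mathrm{KL}=n\big(x_ME_M+o_\eta(1)\big)+O(1).$$

With $\widetilde P$-probability tending to one, every $S_l(u,v]$ with $0\le u\le v\le x_Mn$ is within $n^{2/3}$ of its mean. We work on this event. For $t\le x_Mn$, apply Lemma 2 to the system started at $0$. All means after time $0$ are at least $K+\eta$, so (5) gives
$$\eta\,(u_{d_{j+1}}-u_{d_j})\le K(u_{d_j}-u_0)+O(n^{2/3}).$$
Induction on $j$ shows that $D_M^{(0)}(t)=O(n^{2/3})$ throughout $[0,x_Mn]$.

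Lemma 3 on hop $d_k$, with $v=0$ and $\beta=2\eta n$, now gives $D_{k+1}(n)>n$. Suppose that $k<j<M$ and $D_j(v)>v$, where $v=x_jn-O(n^{2/3})$. For $v<t\le x_{j+1}n$,
$$S_{d_j}(v,t]\le\zeta_j(t-x_jn)+O(n^{2/3})=Kt-(\zeta_j-K)(x_{j+1}n-t)+O(n^{2/3}).$$
Lemma 3 with $\beta=0$ gives $D_{j+1}(y)>y$ for some $y=x_{j+1}n-O(n^{2/3})$.

There are thus deterministic times $y_n=x_Mn-O(n^{2/3})$ such that $\mathcal E=\{D_M(y_n)>y_n\}$ satisfies $\widetilde P(\mathcal E)\to1$. By the data processing inequality,
$$-\ln p_e(y_n)\le(\mathrm{KL}+\ln2)/\widetilde P(\mathcal E).$$
Since $p_e$ is monotone and $y_{n+1}/y_n\to1$, the result follows by letting $n\to\infty$ and then $\eta\to0$. ∎

## Appendix C: Proof of Proposition 2

We use the following result of Alon and Feldheim, whose proof is Ramsey-theoretic.

**Lemma 6** ([11, Theorem 2]). For all positive integers $R,\ell,\chi$, there is $p(R,\ell,\chi)>0$ with the following property. Let $U_i$ be i.i.d. random variables, and let $Z_i=f(U_i,\dots,U_{i+R-1})$, where $f$ is measurable and takes at most $\chi$ values. Then $\Pr(Z_1=\dots=Z_\ell)>p(R,\ell,\chi)$.

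The bound does not depend on $f$ or on the law of $U_i$.

Fix $\mu\in(1,\lambda)$. In a given network, let $j_*\in\{1,\dots,M\}$ maximize $\mu^{-j}\|D_j\|$. Put
$$B=\|D_{j_*}\|,\qquad b_j=B\mu^{j-j_*}.$$
For $1\le j\le M$, we then have $\Pr(D_j\ge x)\le b_j/x$ and $b_j\ge(1-q)\mu^{j-1}$. Since $\|D_M\|\ge B\ge(1-q)\mu^{j_*-1}$, it suffices to show that $M-j_*$ is bounded over all admissible networks.

Suppose instead that $M-j_*\to\infty$ along a sequence of networks. All limits below are taken along this sequence.

**Step 1: Large lags are very rare.** Let $1\le j<M$ and $x\ge b_j$. In Lemma 5, take $n=M-j$ and $\varepsilon_i=(i+1)^{-2}$. Since $\prod_{i\ge1}(1-\varepsilon_i)=1/2$, we have $y_i\ge\gamma\lambda^{i-1}x/2$.

Both $y_i$ and $b_{j+i}$ are bounded below by positive constants. By (11) and (12), the probability that (13) fails for some $i$ is therefore at most
$$c\sum_{1\le i<n}\frac{b_{j+i}}{\varepsilon_i^2y_i}\le c'\,\frac{b_j}{x}\sum_{i\ge1}(i+1)^4(\mu/\lambda)^i.$$
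Choose a constant $H\ge1$, depending on $\mu$, so that this is at most $1/2$ whenever $x\ge Hb_j$. For such $x$, independence gives
$$\tfrac12\Pr(D_j\ge x)\le\Pr(D_M\ge y_n)\le b_M/y_n.$$
Hence
$$x\Pr(D_j\ge x)\le\frac{4\lambda}{\gamma}\Big(\frac\mu\lambda\Big)^{M-j}b_j\qquad(x\ge Hb_j).\tag{16}$$
In particular, for every fixed $n\ge0$,
$$\max_{1\le j\le j_*+n}\Pr(D_j\ge Hb_j)\to0.\tag{17}$$

**Step 2: Lags of size $B$ are common.** By (16), a maximizer $x$ in the definition of $\|D_{j_*}\|$ eventually satisfies $B\le x<HB$. Thus
$$\Pr(D_{j_*}\ge B)\ge1/H.\tag{18}$$
If $j_*$ were bounded along a subsequence, then (15) would bound $B$. It would also keep $\Pr(D_{j_*}\ge HB)$ away from zero, contrary to (17). Therefore $j_*\to\infty$ and $B\to\infty$.

**Step 3: Quiet periods occur.** Fix $n\ge1$ and $\delta,z>0$, and put $J=j_*+n$. We claim that
$$\liminf\ \Pr\big(D_J(t)\le\delta B\text{ for all }0\le t\le zB\big)>0.\tag{19}$$
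Choose a fixed integer $k\ge1$ with $2H\mu^{n-k}\le\delta/2$. Set
$$\kappa=3+\frac{m+3K}{C-K},\qquad h=\Big\lfloor\frac{\delta B}{2k\kappa}\Big\rfloor.$$
Then choose a fixed integer $R$ such that, eventually, $Rh\ge\max(2H\mu^n,z)B$. Let $\mathcal G$ be the event that

- $D_j(t)<2Hb_j$ for $J-k\le j\le J$ and $0\le t\le2Rh$, and
- $\Omega_l(2Rh)\le h$ for $d_{J-k}\le l<d_J$.

The ratios $h/b_j$ that occur here are bounded, at most $km$ hops are involved, and $h\to\infty$. By (11), (12) and (17), $\Pr(\mathcal G)\to1$.

Divide time into blocks of length $h$, and define
$$Z_i=\Big(\big\lfloor D_j^{(ih-Rh)}(ih)/h\big\rfloor\Big)_{J-k\le j\le J},\qquad 0\le i\le2R.$$
Each $Z_i$ is the same function of the erasures in $R$ consecutive blocks, and takes at most $(R+1)^{k+1}$ values. By Lemma 6, $\Pr(Z_0=\dots=Z_{2R})$ is bounded away from zero. Eventually, the same is true of the intersection of this event with $\mathcal G$. We work on that intersection.

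Here $D_j(ih)\le Rh$, so Lemma 1 gives $D_j(ih)=D_j^{(ih-Rh)}(ih)$. For $ih\le t\le(i+1)h$,
$$D_j((i+1)h)-h\le D_j(t)\le D_j(ih)+h.$$
Each $D_j$ with $J-k\le j\le J$ therefore varies by at most $3h$ on $[0,2Rh]$.

Let $t\in[Rh,2Rh]$ and $J-k\le j<J$. Apply Lemma 2 to the network cut at $r_{d_{j+1}}$, and write $u=u_{d_j}$ and $w=t-u$. Then $D_{j+1}(t)=w+D_j(u)$. In particular, $w\le Rh$ and $u\ge0$. The first inequality in (5) gives
$$Cw-mh\le K\big(w+D_j(u)-D_j(t)\big)\le K(w+3h).$$
Thus $w\le(m+3K)h/(C-K)$, and $D_{j+1}(t)\le D_j(t)+\kappa h$. Summing over $j$,
$$D_J(t)\le2Hb_{J-k}+k\kappa h\le\delta B\qquad(Rh\le t\le2Rh).$$
Stationarity gives (19).

**Step 4: Contradiction.** Fix $\nu\in(\mu,\lambda)$, and choose $n$ with $\gamma\nu^{n-1}\ge H\mu^n$. By (19), (12) and $D_J^{(0)}\le D_J$, the probability of $\mathcal Q(j_*,n,B)$ is eventually bounded away from zero. By (14), (18) and independence,
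$$\Pr(D_J\ge Hb_J)\ge\frac1H\Pr\big(\mathcal Q(j_*,n,B)\big).$$
This contradicts (17). ∎

## Appendix D: Proof of Proposition 3

By Proposition 2 and (15), $\|D_j\|=\lambda^{j+o(j)}$, uniformly over admissible networks. We show that if this quantity were due to rare bursts, it would grow faster than that.

Fix $\nu\in(\sqrt\lambda,\lambda)$, with $\delta$ as in the definition of $\mathcal Q$. Choose $n$ and then $p_0$ so that
$$\frac{\gamma^2\nu^{2n-2}}{32}\ge2\lambda^n,\qquad\Big(\frac{2\lambda\nu^n}{\delta}+1\Big)p_0=\frac14.$$
We claim that, for all sufficiently large $j\le M-n$, at least one of the following holds:
$$\text{(a)}\ \ \Pr\big(D_{j+n}\ge\delta\|D_j\|/2\big)\ge p_0,\qquad\quad\text{(b)}\ \ \|D_{j+n}\|\ge2\lambda^n\|D_j\|.$$

Suppose that (a) fails. Let the integer $x\ge\|D_j\|$ attain the maximum defining $\|D_j\|$. Since $\Pr(D_j\ge2x)\le\|D_j\|/(2x)$, we have
$$\Pr(x\le D_j<2x)\ge\|D_j\|/(2x).$$
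By (11), the lag condition in $\mathcal Q(j,n,x)$ fails with probability at most $1/4$. When $j$ is large, so is $x$, and by (12) the other conditions together fail with probability at most $1/4$. By independence, the event
$$\mathcal E_0=\{x\le D_j(0)<2x\}\cap\mathcal Q(j,n,x)$$
has probability at least $\|D_j\|/(4x)$.

Let $y=\gamma\nu^{n-1}x$, and let $\mathcal E_s$ be the translate of $\mathcal E_0$ by $s$ timeslots. Let $s$ range over the multiples of $2x$ in $[0,y/2]$. There are at least $y/(4x)$ of them.

These events are disjoint. Indeed, let $s<s'$. On $\mathcal E_{s'}$ we have $a_{d_j}(s')>s'-2x\ge s$, so $D_j(s')=D_j^{(s)}(s')$ by Lemma 1. On $\mathcal E_s$, this value is at most $\delta x<x$, contrary to $\mathcal E_{s'}$.

On $\mathcal E_s$, (14) gives $a_{d_{j+n}}(y)\le a_{d_{j+n}}(s+y)\le s-1$. Hence $D_{j+n}(y)\ge y/2$. Therefore
$$\|D_{j+n}\|\ge\frac y2\cdot\frac y{4x}\cdot\frac{\|D_j\|}{4x}=\frac{\gamma^2\nu^{2n-2}}{32}\|D_j\|,$$
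which gives (b).

Now let $\mu\in(1,\lambda)$, and choose $\theta<1$ with $\lambda^\theta>\mu$. If (b) held for all $j\in[\theta M,M-n]$, iteration would give
$$\|D_M\|\ge2^{(1-\theta)M/n}\lambda^{M-o(M)}.$$
For large $M$, this contradicts (15). So (a) holds for some $j$ in that range. For this $j$, we have $D_M\ge D_{j+n}$ and $\delta\|D_j\|/2\ge\lambda^{\theta M-o(M)}\ge\mu^M$. The constant $p_0$ does not depend on $\mu$, which completes the proof. ∎

## References

[1] K. Huang, X. Xie, C. Chen, W. Guan, X. Wang and J. Zhang, "On the stochastic analysis of random linear streaming codes in multi-hop relay networks," arXiv:2512.15049, 2025.

[2] E. Martinian, "Dynamic information and constraints in source and channel coding," Ph.D. dissertation, MIT, 2004.

[3] P.-W. Su, Y.-C. Huang, S.-C. Lin, I-H. Wang and C.-C. Wang, "Random linear streaming codes in the finite memory length and decoding deadline regime, Part I: Exact analysis," *IEEE Trans. Inf. Theory*, 2022.

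[4] P.-W. Su, Y.-C. Huang, S.-C. Lin, I-H. Wang and C.-C. Wang, "Detailed asymptotics of the delay-reliability tradeoff of random linear streaming codes," in *Proc. IEEE ISIT*, 2023.

[5] S. L. Fong, A. Khisti, B. Li, W.-T. Tan, X. Zhu and J. Apostolopoulos, "Optimal streaming erasure codes over the three-node relay network," *IEEE Trans. Inf. Theory*, 2020; arXiv:1806.09768.

[6] E. Domanovitz, A. Khisti, W.-T. Tan, X. Zhu and J. Apostolopoulos, "Streaming erasure codes over multi-hop relay network," arXiv:2006.05951, 2020.

[7] D. Ogbe, C.-C. Wang and D. J. Love, "On the optimal delay growth rate of multi-hop line networks: Asymptotically delay-optimal designs and the corresponding error exponents," *IEEE Trans. Inf. Theory*, 2023.

[8] E. Domanovitz, T. Philosof and A. Khina, "The information velocity of packet-erasure links," arXiv:2201.04257, 2022.

[9] K.-C. Chen and I-H. Wang, "On the information velocity over a tandem of erasure channels," arXiv:2604.13588, 2026.

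[10] T. K. Dikaliotis, A. G. Dimakis, T. Ho and M. Effros, "On the delay of network coding over line networks," arXiv:0910.3975, 2009.

[11] N. Alon and O. N. Feldheim, "A note on general sliding window processes," *Electron. Commun. Probab.*, 2014; arXiv:1402.1975.
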